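# Decoupled Bandits at Every Confidence Level: Best-of-Both-Worlds with Optimal Regret Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit, the learner pays for one arm and observes another. Known best-of-both-worlds (BOBW) guarantees for this problem control only the expected regret. We determine which bounds on the whole distribution of the regret are attainable. Let $H=\max_{k\ge2}k/\Delta_{(k)}$, where $\Delta_{(k)}$ is the gap of the $k$-th best of $K$ arms, and let $g(u)/u$ be nondecreasing. We give a policy whose total stochastic regret, over an infinite horizon, is
$$O\Big(H\,g(u)\sum_{k=1}^K\frac1{g(k)}\Big)\quad\text{with probability }1-e^{-u},\ \text{for every }u\ge1.$$
For every such $g$ and every $K$, the coefficient $\sum_{k\le K}1/g(k)$ is optimal up to a universal constant. Against an adaptive adversary, the same policy has regret $O(\sqrt{KTu})$ relative to any fixed arm with probability $1-e^{-u}$, which is also optimal. The policy is built on Follow-the-Perturbed-Leader (FTPL). It does not know $T$ or $u$, and it uses neither convex optimization nor resampling.

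## 1 Introduction

Avner et al. (2012) introduced decoupled bandits to model systems that can test one action while using another. In each round the learner *exploits* an arm, whose loss it pays, and *explores* an arm, whose loss it sees. The minimax adversarial regret remains of order $\sqrt{KT}$, but the stochastic regret can stay bounded as $T\to\infty$.

Rouyer and Seldin (2020) obtained both properties with one policy, Decoupled-Tsallis-INF. Jin et al. (2023) sharpened its stochastic bound to $O\big((K\sum_{i\ne i^*}\Delta_i^{-2})^{1/2}\big)$, the best published BOBW bound that we know of. Kim, Lee and Oh (2025) gave an FTPL policy that avoids optimization and resampling. Its adversarial regret is $O(\sqrt{KT})$ and its stochastic regret is $O(K/\Delta_{\min})$.

All of these are bounds on expectations. In ordinary bandits, a small expected regret is known to conflict with a light regret tail (Auer and Chiang, 2016; Simchi-Levi et al., 2023), because checking an apparently bad arm costs regret. In decoupled bandits such checks are free, although they compete for the single observation in each round. This leads to the following question.

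> *Which regret bounds can one decoupled policy satisfy at all confidence levels, and can it satisfy them in both regimes?*

**Contributions.** We answer the question up to universal constants.

- We give a policy with adversarial regret $O(\sqrt{KT\log(1/\delta)})$ at every confidence level $1-\delta$ (Theorem 3.1). This order is optimal (Proposition 3.5).
- The same policy attains the stochastic bound in the abstract (Theorem 3.2). A matching lower bound holds even for policies with no adversarial guarantee (Theorem 3.3). Thus $O(Hg(u))$ is attainable for all $u$ **if and only if** $\sum_{k\le K}1/g(k)=O(1)$.
- The earlier policies cannot satisfy these bounds. On a fixed two-armed instance, their $(1-\delta)$-quantile of regret is $\Omega(\log^3(1/\delta))$, whereas ours is $O(\log(1/\delta))$ (Proposition 3.6).

Our tail bounds integrate to expected regret $O(\sqrt{KT})$ and $O(H)$. This recovers the adversarial bound of Kim et al. and improves both stochastic bounds above, since
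$$H\le2\sum_{i\ne i^*}\frac1{\Delta_i}\le2\Big(K\sum_{i\ne i^*}\frac1{\Delta_i^2}\Big)^{1/2}\le\frac{2K}{\Delta_{\min}}.\tag{1}$$
For example, let one suboptimal arm have gap $1/K$ and the others gap $1$. Then $H=2K$, while the bounds of Jin et al. and Kim et al. have orders $K^{3/2}$ and $K^2$.

## 2 Preliminaries

**Notation.** Throughout, $K\ge2$, $[K]=\{1,\dots,K\}$ and $J=\lfloor\log_2K\rfloor$. The vector $e_i$ is the $i$-th basis vector, and $\mathrm{kl}$ is the Bernoulli relative entropy. The letter $C$ denotes a universal constant that may change between occurrences.

### 2.1 Problem setting

In round $t$ the environment chooses $\ell_t\in[0,1]^K$. The learner exploits $i_t$, explores $j_t$, and observes only $\ell_{t,j_t}$. Let $\mathcal F_{t-1}$ contain all losses and random draws before round $t$. Given $\mathcal F_{t-1}$, the vector $\ell_t$ is independent of the learner's draws in round $t$.

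The *adversarial regime* makes no other assumption. There we study the realized regret
$$R_T(i)=\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}).$$
The usual pseudo-regret is $\max_i\mathbb E R_T(i)$.

In the *stochastically constrained adversarial (SCA) regime*, there are an arm $i^*$ and fixed gaps $\Delta_i\in[0,1]$ with
$$\mathbb E[\ell_{t,i}-\ell_{t,i^*}\mid\mathcal F_{t-1}]=\Delta_i.$$
This includes i.i.d. losses. As in Kim et al., we assume that $\Delta_i>0$ for $i\ne i^*$. We study the random variables
$$\bar R_T=\sum_{t=1}^T\Delta_{i_t},\qquad \bar R=\sum_{t=1}^\infty\Delta_{i_t}.$$
The pseudo-regret equals $\mathbb E\bar R_T$. Sort the gaps as $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$, and set
$$\Delta_{\min}=\Delta_{(2)},\qquad H=\max_{2\le k\le K}\frac k{\Delta_{(k)}},\qquad H_\Sigma=\sum_{i\ne i^*}\frac1{\Delta_i}.$$
Note that $H\ge K$ and $H\ge2/\Delta_{\min}$.

A *profile* is a function $g:[1,\infty)\to(0,\infty)$ such that $g(u)/u$ is nondecreasing. Its *cost* is
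$$\Lambda_K(g)=\sum_{k=1}^K\frac1{g(k)}.$$

### 2.2 Previous approaches in decoupled bandits

Let $w_t$ and $p_t$ be the exploitation and exploration distributions. Decoupled-Tsallis-INF with parameter $2/3$ computes $w_t$ by regularized minimization and takes $p_{t,i}\propto w_{t,i}^{2/3}$.

Kim et al. exploit $\arg\min_i\{\hat L_{t,i}-r_{t,i}/\eta_t\}$, where $\hat L_t$ is the estimated cumulative loss and the $r_{t,i}$ are independent Pareto variables. For shape $3$, they explore with
$$p_{t,i}\propto\min\big\{(1+z_{t,i})^{-1},\sigma_{t,i}^{-1/3}\big\}^2,\qquad z_{t,i}=\eta_t\big(\hat L_{t,i}-\min_k\hat L_{t,k}\big),\tag{2}$$
where $\sigma_{t,i}$ is the rank of $\hat L_{t,i}$ in increasing order. Lee et al. (2026) developed adaptive learning rates from such surrogate probabilities, for ordinary bandits and bandits with expert advice.

Pure exploration is also relevant, because $\bar R$ is a sum of simple regrets. Zhao et al. (2023) bound the error of Sequential Halving at all accuracies and confidence levels, up to logarithmic factors. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones, also with logarithmic losses. Carpentier and Locatelli (2016) prove a $\log K$ price of adaptation in fixed-budget identification, and Abbasi-Yadkori et al. (2018) study its BOBW version. These works concern a single recommendation rather than cumulative regret.

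## 3 FTPL with optimal regret tails

### 3.1 Technical challenges

The exploration rules above rarely revisit an arm that looks bad. If the optimal arm is unlucky at the start, recovery is therefore slow. A light tail requires reserving observations for each confidence level, and these reservations must fit within one budget. This is the source of $\Lambda_K(g)$.

Two further difficulties arise. First, a guarantee of order $H$ on each time scale would lose a logarithm when summed over scales. We avoid this by searching random subsets of arms and by summing exponential moments. Second, the adversarial component must cost little on stochastic data, even on rare events. We follow it only while its estimated cumulative loss is smaller than that of the search.

### 3.2 Proposed policy

The policy runs a *search process*, described below. Before round $t$, this process supplies a recommended arm $b_t$ and a nonempty set $S_t$ of arms that it wants to observe.

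**Exploitation.** Draw independent $r_{t,i}$ with $\mathbb P(r_{t,i}>x)=x^{-2}$ for $x\ge1$, and draw $\xi_t$ uniformly from $[0,1]$. Set
$$a_t=\arg\min_i\{\hat L_{t,i}-\sqrt t\,r_{t,i}\},\qquad i_t=\begin{cases}a_t&\text{if }D_t>\sqrt t\,\xi_t,\\ b_t&\text{otherwise.}\end{cases}\tag{3}$$
Here $D_t$ estimates the excess loss of the recommendations $b_s$ over the FTPL proposals $a_s$, for $s<t$.

**Exploration.** Let $\sigma_{t,i}$ be the rank of $\hat L_{t,i}$, with ties broken by index. Draw $j_t$ from
$$p_{t,i}=\frac13\left(\frac{\sigma_{t,i}^{-3/4}}{\sum_{k\le K}k^{-3/4}}+\frac{\mathbb 1[i=a_t]+\mathbb 1[i=b_t]}2+\frac{\mathbb 1[i\in S_t]}{|S_t|}\right).\tag{4}$$

> **Algorithm 1.** Input: a profile $g$.
>
> 1. Set $\hat L_1=0$ and $D_1=0$.
> 2. Run Search$(2^sK)$ for $s=1,2,\dots$, one call after another. Let $b_t$ be the output of the last completed call, or arm $1$ if there is none.
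> 3. In each round, choose $i_t$ by (3) and $j_t$ by (4).
> 4. Set $\hat\ell_t=\ell_{t,j_t}p_{t,j_t}^{-1}e_{j_t}$ and $\hat d_t=\hat\ell_{t,b_t}-\hat\ell_{t,a_t}$.
> 5. Update $\hat L_{t+1}=\hat L_t+\hat\ell_t$ and $D_{t+1}=D_t+\hat d_t$.

**Search.** In the following routines, $y>0$ is an accuracy and $v\ge1$ is a confidence parameter. Only Probe consumes rounds.

- **Probe$(S,y,v)$.** If $y<1$, set $S_t=S$ for $\lceil96|S|v/y^2\rceil$ rounds. For $i\in S$, return the average $\hat\mu_i$ of $\hat\ell_{t,i}$ over these rounds. If $y\ge1$, return $\hat\mu=0$ immediately.
- **Halve$(S,y,v)$.** Call Probe$(S,y,v)$ and keep the $\lceil|S|/2\rceil$ arms with the smallest estimates.
- **Median$(S,y,v)$.** Halve repeatedly until one arm remains, and return it. The $l$-th halving uses accuracy $\frac14(\frac45)^ly$ and confidence $v+l+1$.
- **Duel$(c,c',y,v)$.** Call Probe$(\{c,c'\},y,v)$. Return $c'$ if $\hat\mu_{c'}<\hat\mu_c-y$, and return $c$ otherwise.
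- **Elim$(S,\beta,v)$.** Start with $V_1=S$ and $N_1=|S|$. For $l=1,2,\dots$, put $y_l=2^{-l}$ and $x_l=\beta y_l^2/N_l$. If $x_l<1$, stop and return $c_{l-1}$, where $c_0$ is any arm of $S$. Otherwise put $v_l=v\sqrt{x_l}$, compute $c_l=\text{Median}(V_l,y_l,v_l)$, call Probe$(V_l,y_l,v_l)$, and set
$$V_{l+1}=\{i\in V_l:\hat\mu_i\le\hat\mu_{c_l}+y_l\},\qquad N_{l+1}=\max\{|V_{l+1}|,N_l/3\}.$$

The profile enters only through the sequence
$$G_0=1,\qquad G_j=\min\{4G_{j-1},\bar g(2^j)\},\qquad\text{where }\bar g=\Lambda_K(g)\,g.\tag{5}$$

> **Algorithm 2: Search$(n)$.**
>
> 1. Set $c=1$.
> 2. For $j=0,\dots,J$, draw a set $W_j$ containing each arm independently with probability $16^{-j}$. For $S=[K]$, and then for $S=W_j$ if it is nonempty, set
> $$c\leftarrow\text{Duel}\big(c,\ \text{Elim}(S,n/G_j,2^j),\ \sqrt{G_j/n},\ 2^j\big).$$
> 3. Starting from $S=[K]$, repeat $S\leftarrow\text{Halve}\big(S,\sqrt{|S|K(J+1)/n},K\big)$ until one arm $c'$ remains.
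> 4. Return $\text{Duel}(c,c',\sqrt{K/n},K)$.

Several ingredients are borrowed.

- Pairing Pareto FTPL with rank-based exploration is due to Kim et al. Abbasi-Yadkori et al. also explore by rank.
- Median is the Median Elimination of Even-Dar et al. (2006).
- Step 3 is the Sequential Halving of Karnin et al. (2013). Elim modifies their exponential-gap elimination, with an uneven allocation of confidence in the spirit of Chen et al. (2017).
- Searching random subsets follows Katz-Samuels and Jamieson (2020) and Zhao et al. The latter also restart with doubled budgets.
- The duels resemble Lepski's (1991) method. Favoring one of two experts, as (3) does, appears in Even-Dar et al. (2008) and Sani et al. (2014).

### 3.3 Theoretical guarantees

We begin with the adversarial regime.

**Theorem 3.1.** *For every profile $g$, horizon $T$, arm $i$ and $u\ge1$, Algorithm 1 satisfies*
$$\mathbb P\big(R_T(i)>C\sqrt{KTu}\big)\le e^{-u}.$$

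The proof is in Appendix B. For an oblivious adversary, one may condition on the losses and take $i$ to be the best arm in hindsight. For an adaptive adversary, a union bound controls $\max_iR_T(i)$ with $u+\log K$ in place of $u$.

The next two theorems are the main results.

**Theorem 3.2.** *In the SCA regime, for every profile $g$ and every $u\ge1$, Algorithm 1 satisfies*
$$\mathbb P\big(\bar R>C\,\Lambda_K(g)\,H\,g(u)\big)\le e^{-u}.$$
*Moreover, $\mathbb E\bar R\le CH$.*

**Theorem 3.3.** *Fix $K$, a profile $g$ and $A>0$. Suppose that some policy satisfies*
$$\mathbb P\big(\bar R>A\,H_\Sigma\,g(u)\big)\le e^{-u}$$
*for all $u\ge1$ and all i.i.d. Bernoulli instances with a unique optimal arm. Then $A\ge\Lambda_K(g)/(2\cdot10^5)$.*

The proofs are in Appendices C and D. Since $H\le2H_\Sigma$, the two theorems match. They also show that replacing $H$ by $H_\Sigma$ does not change the order of the optimal coefficient.

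**Corollary 3.4.** *Consider the coefficients $A$ for which some policy satisfies $\mathbb P(\bar R>AHg(u))\le e^{-u}$ for all $u\ge1$ and all $K$-armed SCA instances. Their infimum is $\Theta(\Lambda_K(g))$.*

| Profile $g(u)$ | Optimal coefficient as $K\to\infty$ |
|---|---|
| $u$ | $\Theta(\log K)$ |
| $u\log(eu)$ | $\Theta(\log\log K)$ |
| $u\log^2(eu)$ | $\Theta(1)$ |

In particular, no policy has regret $O(H\log(1/\delta))$ at all confidence levels with a constant independent of $K$. A convenient input for Algorithm 1 is
$$g(u)=u\min\{\log(eK),\log^2(eu)\}.$$
It has $\Lambda_K(g)\le3$, so it attains the first and third rows together.

The last two results show that Theorem 3.1 is tight and that a new policy was needed. Both are proved in Appendix D.

**Proposition 3.5.** *Let $K\ge8$ and $200\le u\le T/K$. For every policy there are an i.i.d. instance and an arm $i$ such that $\mathbb P(R_T(i)\ge\sqrt{KTu}/28)>e^{-u}$.*

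**Proposition 3.6.** *Consider two Bernoulli arms with means $1/3$ and $2/3$. The policy of Kim et al. with shape $3$, and Decoupled-Tsallis-INF with parameter $2/3$, each satisfy*
$$\mathbb P(\bar R_T\ge T/6)\ge\exp(-C'T^{1/3})$$
*for all large $T$, with $C'$ independent of $T$. Hence their $(1-e^{-u})$-quantile of $\bar R$ is $\Omega(u^3)$.*

### 3.4 Proof sketch of the regret in the SCA regime

The three lemmas below are proved in Appendix A. The first reduces the problem to the regret $B=\sum_{t\ge1}\Delta_{b_t}$ of the recommendations.

**Lemma 3.7.** *For $u>0$, with probability at least $1-e^{-u}$,*
$$\bar R\le4B+48u/\Delta_{\min}+1.$$

For $S\subseteq[K]$ and $\epsilon>0$, define
$$\Delta(S)=\min_{i\in S}\Delta_i,\qquad m(\epsilon)=|\{i:\Delta_i\le\epsilon\}|,\qquad\Gamma_S(\epsilon)=\epsilon^{-1/2}\sum_{i\in S}\max\{\Delta_i,\epsilon\}^{-3/2},$$
and write $\Gamma=\Gamma_{[K]}$. Probabilities concerning a routine are conditional on everything that happened before it was called.

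**Lemma 3.8.** *Elim$(S,\beta,v)$ always uses at most $C\beta v$ rounds. If $\epsilon\in(0,1]$, $\Delta(S)\le\epsilon$ and $\beta\ge64\Gamma_S(\epsilon)$, then its output has gap at most $2\epsilon$ with probability at least $1-Ce^{-v}$.*

**Lemma 3.9.** *For $n\ge2K$, Search$(n)$ always uses between $n$ and $Cn$ rounds. Let $Y$ be the gap of its output. For every $\epsilon\in(0,1]$ and integer $j\ge0$:*

*(a) If $n\ge64G_j\Gamma(\epsilon)$, then $\mathbb P(Y>6\epsilon)\le Ce^{-2^j}$.*

*(b) If $m(\epsilon)\ge32^j$ and $n\ge64\cdot2^{-j}\Gamma(\epsilon)$, then $\mathbb P(Y>6\epsilon)\le C2^{-j}$.*

**Proof sketch of Theorem 3.2.** At the relevant scales, $\Gamma(\epsilon)=O(H/\epsilon)$. Part (a) therefore says that one search causes regret $O(HG_j)$, except with probability $O(e^{-2^j})$.

Between two scales with comparable values of $m(\epsilon)$, the quantity $\epsilon\Gamma(\epsilon)/H$ is bounded by terms that decay geometrically away from the two ends. As $m(\epsilon)$ grows, part (b) gives a further geometric gain. Together these facts make the contributions of all searches to an exponential moment summable. Markov's inequality and Lemma 3.7 then give the theorem.

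## 4 Computational cost

Sampling from (3) and (4) takes $O(K)$ time. Only one coordinate of $\hat L_t$ changes per round, so the ranks can also be maintained in $O(K)$ time, as Kim et al. observed. Each probe is followed by $O(|S|)$ work, using linear-time selection. Drawing subsets and starting the routines costs $O(K\log K)$ per search, and each search lasts at least $2K$ rounds.

Algorithm 1 thus uses $O(K)$ amortized time per round and $O(K)$ memory. We have not optimized the constants, which are large, and we make no empirical claim.

## 5 Conclusion

The sum $\sum_{k\le K}1/g(k)$ determines the price of a regret profile $g$ in stochastic decoupled bandits. Every attainable profile is compatible with the optimal adversarial tail, and one FTPL-based policy achieves both.

Three questions remain open here. We assume a unique optimal arm, and we do not treat corruptions. Jin et al. handle both ties and corruptions in expectation. Also, Theorem 3.3 concerns one policy serving all confidence levels, so it does not settle the optimal regret when the level is known in advance.

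## References

- Abbasi-Yadkori, Bartlett, Gabillon, Malek and Valko (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.
- Auer and Chiang (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.
- Avner, Mannor and Shamir (2012). Decoupling exploration and exploitation in multi-armed bandits. *ICML*.
- Balagopalan, Li, Zhao, Nguyen, Daitche, Nassif and Jun (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Carpentier and Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Chen, Li and Qiao (2017). Towards instance optimal bounds for best arm identification. *COLT*.
- Even-Dar, Kearns, Mansour and Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.
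- Even-Dar, Mannor and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Jin, Liu and Luo (2023). Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. *NeurIPS*.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Karnin, Koren and Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Katz-Samuels and Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
- Kim, Lee and Oh (2025). Follow-the-Perturbed-Leader for decoupled bandits: Best-of-both-worlds and practicality. arXiv:2510.12152.
- Lee, Honda, Ito and Kim (2026). Adaptive learning rates with surrogate probability for Follow-the-Perturbed-Leader. arXiv:2606.06043.
- Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.
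- Rouyer and Seldin (2020). Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*.
- Sani, Neu and Lazaric (2014). Exploiting easy data in online optimization. *NeurIPS*.
- Simchi-Levi, Zheng and Zhu (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Zhao, Stephens, Szepesvári and Jun (2023). Revisiting simple regret: Fast rates for returning a good arm. *ICML*.

## Appendix A. Omitted proofs for lemmas

The auxiliary Lemmas E.1–E.3 are stated and proved in Appendix E.

### A.1 Proof for the switching rule (Lemma 3.7)

If $a_t=b_t$, then $\hat d_t=0$. Otherwise both arms have exploration probability at least $1/6$, and at least one of them is suboptimal. Hence $|\hat d_t|\le6$, and
$$\mathbb E[\hat d_t\mid\mathcal F_{t-1},a_t]=\Delta_{b_t}-\Delta_{a_t},\qquad\mathbb E[\hat d_t^2\mid\mathcal F_{t-1},a_t]\le\frac{12(\Delta_{a_t}+\Delta_{b_t})}{\Delta_{\min}}.$$
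Let $A_t=\sum_{s\le t}\Delta_{a_s}$ and $B_t=\sum_{s\le t}\Delta_{b_s}$. Apply Lemma E.1 with $\lambda=\Delta_{\min}/24$, in the filtration that reveals $a_t$ before round $t$. With probability at least $1-e^{-u}$, for all $t$,
$$D_{t+1}\le\tfrac32B_t-\tfrac12A_t+24u/\Delta_{\min}.$$

Fix $T$, and let $\tau\le T$ be the last round in which the first case of (3) applies. If there is no such round, then $\bar R_T=B_T$. Otherwise $D_\tau>0$, so $A_{\tau-1}\le3B+48u/\Delta_{\min}$. Since $\bar R_T\le B+A_{\tau-1}+1$, the claim follows on letting $T\to\infty$. ∎

### A.2 Properties of the basic routines

**Probe.** A call uses at most $97|S|v/y^2$ rounds. If $y<1$, let $\bar\mu$ be the average of $\mathbb E[\ell_{t,i^*}\mid\mathcal F_{t-1}]$ over those rounds. If $y\ge1$, let $\bar\mu=-1/2$. Call $i\in S$ *accurate* if
$$|\hat\mu_i-\bar\mu-\Delta_i|\le y/2.$$
We claim that
$$\mathbb P(i\text{ is inaccurate})\le e^{-v}.\tag{6}$$

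For $y\ge1$, every arm is accurate. For $y<1$, let $k=|S|$ and let $\tau$ be the length of the call. By (4), both $\hat\ell_{t,i}$ and its conditional second moment are at most $3k$. Apply Lemma E.1 to $\pm\hat\ell_{t,i}$, with $\lambda=y/(12k)$ and $u=2v$. Except with probability $2e^{-2v}\le e^{-v}$,
$$\tau\,|\hat\mu_i-\bar\mu-\Delta_i|\le\tau y/4+24kv/y\le\tau y/2.$$
This proves (6). We will also use the following consequence of the definition:
$$\text{Probe}(S,y,v)=\text{Probe}(S,zy,z^2v)\quad\text{whenever }z\ge1\text{ and }zy<1.\tag{7}$$

**Halve.** Suppose that a fixed best arm of $S$ is accurate and that some kept arm is accurate. Either that best arm is kept, or the accurate kept arm has an estimate no larger than its estimate. In both cases $\Delta(S)$ increases by at most $y$.

If all kept arms are inaccurate, then at least half of $S$ is inaccurate. By (6) and Markov's inequality, the supposition therefore fails with probability at most $3e^{-v}$.

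**Median.** The accuracies sum to at most $y$, and $\sum_{l\ge1}3e^{-v-l-1}\le e^{-v}$. So the output has gap at most $\Delta(S)+y$, except with probability $e^{-v}$.

The $l$-th halving involves at most $2^{2-l}|S|$ arms. The total length is thus at most
$$C|S|y^{-2}\sum_{l\ge1}(v+l+1)(25/32)^l\le C|S|v/y^2.$$

**Duel.** Suppose both arms are accurate. Returning $c'$ implies $\Delta_{c'}<\Delta_c$, and returning $c$ implies $\Delta_c\le\Delta_{c'}+2y$. The gap of the output is therefore at most
$$\min\{\Delta_c,\ \Delta_{c'}+2y\}.\tag{8}$$

### A.3 Proof for the elimination routine (Lemma 3.8)

**Length.** Since $N_{l+1}\ge N_l/3$, we have $x_{l+1}\le\frac34x_l$. Every executed phase has $x_l\ge1$. Phase $l$ uses at most $CN_lv_l/y_l^2=C\beta v/\sqrt{x_l}$ rounds. Summing backwards from the last phase gives at most $C\beta v$ rounds.

**Good phases.** Call phase $l$ *good* if all of the following hold:

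- $\Delta_{c_l}\le\Delta(V_l)+y_l$;
- in the subsequent probe, $c_l$ and a fixed best arm of $V_l$ are accurate;
- at most $|V_l|/6$ arms are inaccurate in that probe.

Given the past, an executed phase fails to be good with probability at most $(1+2+6)e^{-v_l}$. On every sample path, the sum over executed phases satisfies
$$\sum_le^{-v_l}\le\sum_{q\ge0}\exp\big(-v(4/3)^{q/2}\big)\le Ce^{-v}.$$
So all phases are good with probability at least $1-Ce^{-v}$. We work on this event.

**Progress.** The fixed best arm survives each good phase, so $\Delta(V_l)=\Delta(S)$ throughout. An accurate survivor of phase $l$ has gap at most
$$\Delta_{c_l}+2y_l\le\epsilon+6y_{l+1}.$$
Let $M_l=|\{i\in S:\Delta_i\le\epsilon+6y_l\}|$. Then $N_1=M_1$ and
$$N_{l+1}\le\max\{M_{l+1}+N_l/6,\ N_l/3\}\le\max\{2M_{l+1},\ N_l/3\}.$$

If $y_l\ge\epsilon/2$, each arm counted by $M_l$ has $\max\{\Delta_i,\epsilon\}\le8y_l$. Thus $M_l\le(8y_l)^{3/2}\sqrt\epsilon\,\Gamma_S(\epsilon)$. Since $1/3\le2^{-3/2}$, induction gives, for these $l$,
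$$N_l\le2(8y_l)^{3/2}\sqrt\epsilon\,\Gamma_S(\epsilon)\le64y_l^2\Gamma_S(\epsilon)\le\beta y_l^2.$$
Every phase with $y_l\ge\epsilon/2$ is therefore executed. The last executed phase has $y_l<\epsilon$, so the output has gap at most $\Delta(S)+y_l\le2\epsilon$. ∎

### A.4 Proof for the search (Lemma 3.9)

**Length.** Level $j$ of Step 2 uses at most $C2^jn/G_j$ rounds. These terms sum to at most $Cn$ by Lemma E.2. Step 3 has at most $J+1$ halvings, each of length at most $97n/(J+1)$. Step 4 uses between $n$ and $194n$ rounds.

**A common step.** Suppose Step 2 calls Elim at level $j$ on a set $S$ with
$$\Delta(S)\le\epsilon,\qquad n\ge64G_j\Gamma_S(\epsilon).\tag{9}$$
By Lemma 3.8, its output has gap at most $2\epsilon$, except with probability $Ce^{-2^j}$. Since $\Gamma_S(\epsilon)\ge\epsilon^{-2}$, the next duel has accuracy $\sqrt{G_j/n}\le\epsilon/8$.

All arms are accurate in that duel and in every later duel, except with probability
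$$4\sum_{j'\ge j}e^{-2^{j'}}+2e^{-K}\le Ce^{-2^j}.$$
By (8), that duel leaves a gap below $3\epsilon$, and the later duels do not increase it. Thus (9) implies $\mathbb P(Y>3\epsilon)\le Ce^{-2^j}$.

**Part (a) for $j\le J$.** Apply the common step to $S=[K]$.

**Part (b).** Here $32^j\le K$, so $j\le J$. The set $W_j$ misses all arms of gap at most $\epsilon$ with probability at most $\exp(-16^{-j}32^j)=e^{-2^j}$.

Also, $\mathbb E\,\Gamma_{W_j}(\epsilon)=16^{-j}\Gamma(\epsilon)$. By Markov's inequality, $\Gamma_{W_j}(\epsilon)\le8^{-j}\Gamma(\epsilon)$ except with probability $2^{-j}$. Outside these two events, $G_j\le4^j$ shows that $W_j$ satisfies (9). The total failure probability is at most $C2^{-j}$.

**Part (a) for $j>J$.** Put $v=2^{j+1}>2K$ and $y_k=\sqrt{kv(J+1)/n}$ for $2\le k\le K$. By Lemma E.2, $v(J+1)\le12G_j$, so $y_k^2\Gamma(\epsilon)\le k/2$. For $y\ge\epsilon$, the definition of $\Gamma$ gives
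$$m(y)\le y^{3/2}\epsilon^{1/2}\Gamma(\epsilon)\le y^2\Gamma(\epsilon).$$
Consequently,
$$y_k\ge\epsilon\quad\Longrightarrow\quad m(y_k)\le k/2.\tag{10}$$
In particular $y_k<1$, because $m(1)=K$.

By (7), the probe of Step 3 on $k$ arms can be viewed as having accuracy $y_k$ and confidence $v$. Likewise, the probe of Step 4 has accuracy $y'=\sqrt{v/n}$ and confidence $v$. Here $y'\le\epsilon/4$, since $n\ge64\cdot2^j/\epsilon^2$.

Each halving reduces the size by a factor of at most $2/3$, so these probes produce at most $3K+2$ estimates. All of them are accurate except with probability $(3K+2)e^{-v}\le Ce^{-2^j}$. Assume this event.

While $y_k\ge\epsilon$, every arm ranked no later than $i^*$ has gap at most $y_k$. By (10), $i^*$ is kept. The remaining halvings increase the smallest gap by at most
$$\epsilon\sum_{q\ge0}(2/3)^{q/2}<5.5\epsilon$$
in total. Step 4 returns either $c'$ or an arm of gap at most $\Delta_{c'}+2y'$. Hence $Y\le6\epsilon$. ∎

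## Appendix B. Regret bound for adversarial bandits (Theorem 3.1)

In this appendix, let $w_t$ be the law of $a_t$ given $\mathcal F_{t-1}$. Let $[x]_0^1$ denote clipping to $[0,1]$, and put $\rho_t=[D_t/\sqrt t]_0^1$. Define $Z_t$ by
$$\ell_{t,i_t}-\ell_{t,i}=\langle w_t-e_i,\hat\ell_t\rangle+(1-\rho_t)\hat d_t+Z_t.\tag{11}$$
We bound the sums of the first two terms on every sample path, and the sum of the third by concentration. Since $\sum_{k\le K}k^{-3/4}\le4K^{1/4}$, equation (4) gives
$$1/p_{t,k}\le12K^{1/4}\sigma_{t,k}^{3/4}\le12K.\tag{12}$$

**Penalty term.** Fix the realized estimates, and let $r$ be an independent Pareto vector. Let $w_t^+$ be the law of $\arg\min_k\{\hat L_{t+1,k}-\sqrt t\,r_k\}$.

The be-the-leader inequality (Kalai and Vempala, 2005) says the following. If each round's action minimizes the cumulative loss including that round, then the total loss is at most that of any fixed action. Apply it to the losses $\hat\ell_t-(\sqrt t-\sqrt{t-1})r$ and average over $r$. This gives
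$$\sum_{t\le T}\langle w_t^+-e_i,\hat\ell_t\rangle\le\sqrt T\,\mathbb E\max_kr_k\le\sqrt T\int_0^\infty\min\{1,Kx^{-2}\}\,dx=2\sqrt{KT}.$$

**Stability term.** Let $k=j_t$ and $\sigma=\sigma_{t,k}$. Then
$$w_{t,k}-w_{t,k}^+=\mathbb P_r\big(U<r_k\le U+\hat\ell_{t,k}/\sqrt t\big),\qquad U=\max_{k'\ne k}\Big\{r_{k'}+\frac{\hat L_{t,k}-\hat L_{t,k'}}{\sqrt t}\Big\}.$$
Let $M$ be the largest perturbation among the $\sigma-1$ arms ranked before $k$, with $M=1$ if $\sigma=1$. On $(U,\infty)$, the density of $r_k$ is at most $2M^{-3}$.

The variable $M^{-2}$ is the minimum of $\sigma-1$ independent uniform variables, so $\mathbb EM^{-4}=2/(\sigma(\sigma+1))$. Jensen's inequality gives $\mathbb EM^{-3}\le2\sigma^{-3/2}$. By (12),
$$\langle w_t-w_t^+,\hat\ell_t\rangle\le\frac{4\sigma^{-3/2}\hat\ell_{t,k}^2}{\sqrt t}\le576\sqrt{K/t}.$$
Together with the penalty bound, the first term of (11) sums to at most $1154\sqrt{KT}$.

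**Switching term.** Define
$$F_t(x)=\int_x^\infty\big(1-[y/\sqrt t]_0^1\big)\,dy\ge0.$$
Its derivative is $t^{-1/2}$-Lipschitz, and $|\hat d_t|\le6$. Hence
$$(1-\rho_t)\hat d_t\le F_t(D_t)-F_t(D_{t+1})+18/\sqrt t.$$
Moreover, $F_1(0)=1/2$ and $F_{t+1}-F_t\le(\sqrt{t+1}-\sqrt t)/2$. The second term of (11) therefore sums to at most $37\sqrt T$.

**Martingale term.** Given $\mathcal F_{t-1}$, $\ell_t$ and $a_t$, the mean of $Z_t$ is $\ell_{t,a_t}-\langle w_t,\ell_t\rangle$. Thus $\mathbb E[Z_t\mid\mathcal F_{t-1}]=0$. By (12), $|Z_t|\le7+12K\le16K$ and
$$\mathbb E[Z_t^2\mid\mathcal F_{t-1}]\le2\cdot49+2\cdot12K\|w_t-e_i\|_2^2\le100K.$$

If $Ku>T$, the theorem follows from $R_T(i)\le T$. Otherwise apply Lemma E.1 with $\lambda=\frac1{16}\sqrt{u/(KT)}\le1/(16K)$. With probability at least $1-e^{-u}$, we obtain $\sum_{t\le T}Z_t\le23\sqrt{KTu}$. Adding the three bounds proves the theorem. ∎

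## Appendix C. Regret bound for stochastic bandits (Theorem 3.2)

Let $n_s=2^sK$, and let $Y_s$ be the gap of the output of Search$(n_s)$. That output is recommended during the next search. By Lemma 3.9,
$$B\le CK+C\sum_{s\ge1}n_sY_s.$$

**Discretization.** Let $\mathcal E=\{2^l\Delta_{\min}/12:l=0,1,\dots\}\cap(0,1]$. For $\epsilon\in\mathcal E$, define
$$h(\epsilon)=\frac{\epsilon\Gamma(\epsilon)}{9H},\qquad\kappa(\epsilon)=2^{-\lfloor\log_{32}m(\epsilon)\rfloor},\qquad x_{s,\epsilon}=\frac{n_s\epsilon}{576H}.\tag{13}$$
Then $x_{s,\epsilon}/h(\epsilon)=n_s/(64\Gamma(\epsilon))$. Lemma E.3 gives $h(\epsilon)\le1$.

If $Y_s>0$, exactly one $\epsilon\in\mathcal E$ satisfies $6\epsilon<Y_s\le12\epsilon$. Set $X_s=x_{s,\epsilon}$ for this $\epsilon$, and set $X_s=0$ if $Y_s=0$. Since $K\le H$,
$$B\le CH\Big(1+\sum_{s\ge1}X_s\Big).\tag{14}$$
Finally, define
$$\psi(x)=x\quad(0\le x\le1),\qquad\psi(x)=2^j\quad(G_{j-1}<x\le G_j,\ j\ge1).$$

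**One search at one scale.** Fix $s$ and $\epsilon$, and abbreviate the quantities in (13) as $h,\kappa,x$. Let $P$ be the probability that $Y_s>6\epsilon$, given the history before the $s$-th search. Lemma 3.9 yields three bounds.

1. $P\le Ch/x$. If $x/h\ge1$, apply part (a) with the largest $j$ such that $4^j\le x/h$, using $G_j\le4^j$ and $e^{-2^j}\le C4^{-j}$. Otherwise the bound is trivial.
2. $P\le C\kappa$ if $x\ge\kappa h$. This is part (b).
3. $P\le Ce^{-\psi(x)/2}$. If $G_{j-1}<x\le G_j$, apply part (a) with $j-1$, using $h\le1$. For $x\le1$ the bound is trivial.

The first two bounds give $P\le C(\kappa h/x)^{1/2}$, and this is trivially true when $x<\kappa h$ as well. Taking the geometric mean with the third bound gives
$$P\le Ce^{-\psi(x)/4}(\kappa h/x)^{1/4}.\tag{15}$$

**Exponential moment.** We have
$$\big(e^{\psi(x)/8}-1\big)e^{-\psi(x)/4}\le\tfrac18\psi(x)e^{-\psi(x)/8}\le\min\{x,1\}.$$
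By (15), the conditional mean of $e^{\psi(X_s)/8}$, given the history before search $s$, is at most $1+\theta_s$, where
$$\theta_s=C\sum_{\epsilon\in\mathcal E}\big(\kappa(\epsilon)h(\epsilon)\big)^{1/4}\min\big\{x_{s,\epsilon}^{3/4},\,x_{s,\epsilon}^{-1/4}\big\}.$$
The numbers $\theta_s$ are deterministic. For fixed $\epsilon$, the value $x_{s,\epsilon}$ doubles with $s$, so the minima sum over $s$ to at most $C$. Lemma E.3 then gives $\sum_s\theta_s\le C$.

Iterated conditioning and monotone convergence yield
$$\mathbb E\exp\Big(\frac18\sum_{s\ge1}\psi(X_s)\Big)\le\prod_s(1+\theta_s)\le C.$$
Hence there is a universal $C_1\ge1$ such that, for every $u\ge1$,
$$\mathbb P\Big(\sum_s\psi(X_s)\le C_1u\Big)\ge1-\tfrac12e^{-u}.$$

**Conclusion.** Work on this event, and let $j$ be the least integer with $2^j\ge C_1u$. The ratio $G_l/2^l$ is nondecreasing in $l$ and equals $1$ at $l=0$. Since each $\psi(X_s)\le2^j$, it follows that $X_s\le\psi(X_s)G_j/2^j$. Summing and using Lemma E.2,
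$$\sum_sX_s\le G_j\le CG_{\lfloor\log_2u\rfloor}\le C\min\{\bar g(u),u^2\}.$$

Insert this in (14), and apply Lemma 3.7 with $u+\log2$. Since $\bar g(u)\ge u\,\bar g(1)\ge u$ and $1/\Delta_{\min}\le H$, we obtain
$$\mathbb P\big(\bar R>CH\min\{\bar g(u),u^2\}\big)\le e^{-u}.$$
The first term of the minimum gives the tail bound. Integrating the bound given by the second gives $\mathbb E\bar R\le CH$. ∎

## Appendix D. Lower bounds

Consider two instances $\nu,\nu'$ with independent Bernoulli losses that differ only in the mean of arm $k$, which is $\mu$ or $\mu'$ respectively. Let $N_k$ count the explorations of $k$ in the first $T$ rounds. For any event $E$ determined by the learner's actions in those rounds, the chain rule and data processing give
$$\mathbb E_\nu[N_k]\,\mathrm{kl}(\mu,\mu')\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big).\tag{16}$$
We also use the elementary inequality
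$$\mathrm{kl}(p,q)\ge p\log(1/q)-\log2.\tag{17}$$

### D.1 Proof of Theorem 3.3

Replacing $g$ by $Ag$, it suffices to take $A=1$ and prove $\Lambda_K(g)\le2\cdot10^5$. We flip one arm at a time, as in Carpentier and Locatelli (2016). Each flipped instance will be tested at a different confidence level.

**Instances.** Choose $d>0$ with $K^2d\le1/4$ and $d^2\le g(1)$. In $\nu$, arm $1$ has mean $1/2$ and each arm $k\ge2$ has mean $1/2+k^2d$. In $\nu^k$, the mean of arm $k$ is changed to $1/2-k^2d$. Then
$$H_\Sigma(\nu)\le\frac1d,\qquad H_\Sigma(\nu^k)\le\frac1d\Big(\frac1{k^2}+\sum_{l\ge1}\frac1{k^2+l^2}\Big)<\frac3{kd}.$$
Let $T=\lceil6g(1)/d^2\rceil\le7g(1)/d^2$. Let $E$ be the event that arm $1$ is exploited in at least half of the first $T$ rounds.

**Consequences of the assumed tails.** Under $\nu$, the event $E^c$ forces $\bar R\ge2Td>H_\Sigma(\nu)g(1)$. Therefore $\mathbb P_\nu(E)\ge1-1/e$.

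Under $\nu^k$, the event $E$ forces $\bar R\ge Tk^2d/2>k^3g(1)H_\Sigma(\nu^k)$. Set
$$u_k=\max\{1,\ k^6g(1)/g(k^3)\}.$$
Since $g(u)/u$ is nondecreasing, we have $u_k\le k^3$ and then $g(u_k)\le k^3g(1)$. Therefore $\mathbb P_{\nu^k}(E)\le e^{-u_k}$.

**Counting observations.** For $u\ge1$, we have $\mathrm{kl}(1-1/e,e^{-u})\ge u/8$. Indeed, the left side exceeds $0.14$ at $u=1$, and its derivative exceeds $0.4$. Also, $\mathrm{kl}(1/2+x,1/2-x)\le16x^2$ for $0\le x\le1/4$. By (16),
$$16k^4d^2\,\mathbb E_\nu N_k\ge u_k/8.$$
Since $\sum_kN_k=T$, it follows that
$$\sum_{k=2}^Ku_k/k^4\le896\,g(1).$$

The term $k=2$ gives $1/g(1)\le16\cdot896$. The function $x^2/g(x^3)$ is decreasing, so the whole sum gives
$$896\ge\sum_{k=2}^K\frac{k^2}{g(k^3)}\ge\frac13\int_8^{(K+1)^3}\frac{dy}{g(y)}\ge\frac13\sum_{k=9}^K\frac1{g(k)}.$$
Thus $\Lambda_K(g)\le8/g(1)+3\cdot896<2\cdot10^5$. ∎

### D.2 Proof of Proposition 3.5

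Let $M_i$ count the rounds $t\le T$ with $i\in\{i_t,j_t\}$. When all losses are independent fair coins, some arm $i$ has $\mathbb EM_i\le2T/K\le T/4$. Put $d=\frac17\sqrt{Ku/T}$. Let $\mathbb P$ be the law of the actions and losses when this arm has mean $1/2-d$ and the others have mean $1/2$.

Define an auxiliary law $\mathbb Q$ in the same way, except that $\ell_{t,i}$ is a fair coin whenever $j_t=i$. Under $\mathbb Q$ the learner observes only fair coins, so $\mathbb Q(M_i\le T/2)\ge1/2$.

Under $\mathbb Q$, the variable $R_T(i)-d(T-M_i)$ is a sum of martingale differences with total variance at most $T/2$. By Chebyshev's inequality, it is below $-\sqrt{2T}$ with probability at most $1/4$. Since $Ku\ge1600$,
$$dT/2-\sqrt{2T}\ge\sqrt{KTu}/28.$$
So the event $E=\{R_T(i)\ge\sqrt{KTu}/28\}$ has $\mathbb Q(E)\ge1/4$.

The chain rule gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le(2T/K)\,\mathrm{kl}(1/2,1/2-d)\le6Td^2/K=6u/49.$$
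By data processing and (17), $\log(1/\mathbb P(E))\le24u/49+4\log2<u$. ∎

### D.3 Proof of Proposition 3.6

For two arms, both policies satisfy $p_{t,i}\le(4w_{t,i})^{2/3}$. For Decoupled-Tsallis-INF, this follows from $\sum_kw_{t,k}^{2/3}\ge1$.

For the policy of Kim et al., the normalizer in (2) is at least $1$, so $p_{t,i}\le(1+z_{t,i})^{-2}$. Arm $i$ is exploited if its perturbation exceeds $z_{t,i}+2^{1/3}$ and the other perturbation is at most $2^{1/3}$. Hence
$$w_{t,i}\ge\tfrac12(z_{t,i}+2^{1/3})^{-3}\ge\tfrac14(1+z_{t,i})^{-3},$$
which gives the same inequality.

Let $\nu$ have means $(5/6,2/3)$, and let $\nu'$ have means $(1/3,2/3)$. On $\nu$, both policies have expected regret bounded independently of $T$ (Rouyer and Seldin, 2020; Kim et al., 2025). Thus $\sum_t\mathbb E_\nu w_{t,1}\le M$ for some finite $M$. Hölder's inequality gives
$$\mathbb E_\nu N_1\le(4M)^{2/3}T^{1/3}.$$

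Let $E$ be the event that arm $2$ is exploited in at least half of the first $T$ rounds. For $T\ge4M$, Markov's inequality gives $\mathbb P_\nu(E)\ge1/2$. By (16) and (17), $\mathbb P_{\nu'}(E)\ge\exp(-C'T^{1/3})$. Under $\nu'$, the event $E$ implies $\bar R_T\ge T/6$. ∎

## Appendix E. Auxiliary lemmas

The first lemma is a standard form of Freedman's inequality.

**Lemma E.1.** *Let $(X_t)$ be adapted with $|X_t|\le b$, and let $0<\lambda\le1/b$ and $u>0$. Write $\mathbb E_{t-1}$ for expectation given the past. With probability at least $1-e^{-u}$, for all $n$,*
$$\sum_{t\le n}(X_t-\mathbb E_{t-1}X_t)\le\lambda\sum_{t\le n}\mathbb E_{t-1}X_t^2+\frac u\lambda.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\sum_{t\le n}\big(\lambda X_t-\lambda\mathbb E_{t-1}X_t-\lambda^2\mathbb E_{t-1}X_t^2\big)\Big)$$
is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality. The same argument applies conditionally from any stopping time. ∎

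**Lemma E.2.** *The sequence (5) has the following properties.*

1. *$2G_{j-1}\le G_j\le4G_{j-1}$ for $j\ge1$, and $G_j\le\bar g(2^j)$ for $j\ge0$.*
2. *$\sum_{j=0}^J2^j/G_j\le6$.*
3. *$2^j(J+1)\le6G_j$ for $j\ge J$.*

*Proof.* We have $\sum_{k\le K}1/\bar g(k)=1$, so $\bar g(1)\ge1=G_0$. Inductively, $\bar g(2^j)\ge2\bar g(2^{j-1})\ge2G_{j-1}$. This proves the first claim.

Put $\pi_j=2^j/G_j$. For $1\le j\le J$,
$$\pi_j\le\frac{\pi_{j-1}}2+\frac{2^j}{\bar g(2^j)}\le\frac{\pi_{j-1}}2+2\sum_{2^{j-1}<k\le2^j}\frac1{\bar g(k)}.$$
So $\Pi=\sum_{j\le J}\pi_j$ satisfies $\Pi\le1+\Pi/2+2$, which proves the second claim. The third follows because $\pi_j$ is nonincreasing. ∎

**Lemma E.3.** *With the notation of (13), $h(\epsilon)\le1$ for all $\epsilon\in\mathcal E$, and*
$$\sum_{\epsilon\in\mathcal E}\big(\kappa(\epsilon)h(\epsilon)\big)^{1/4}\le C.$$

*Proof.* For $k\ge2$ we have $\Delta_{(k)}\ge k/H$. Hence, for every $y>0$,
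$$\sum_{i\ne i^*}\max\{\Delta_i,y\}^{-3/2}\le\int_0^\infty\max\{x/H,y\}^{-3/2}\,dx=3Hy^{-1/2}.\tag{18}$$
For $\epsilon\in\mathcal E$ we have $1/\epsilon\le12/\Delta_{\min}\le6H$. Thus $\epsilon\Gamma(\epsilon)\le1/\epsilon+3H\le9H$, which is the first claim. We also have $m(\epsilon)\le\max\{1,H\epsilon\}\le6H\epsilon$.

Let $\mathcal E_j=\{\epsilon\in\mathcal E:32^j\le m(\epsilon)<32^{j+1}\}$. Suppose this set is nonempty, and let $\epsilon_-$ and $\epsilon_+$ be its smallest and largest elements. Then
$$m(\epsilon_+)\le32\,m(\epsilon_-)\le192H\epsilon_-.$$
Split the arms according to whether their gap is at most $\epsilon_+$. By (18), for $\epsilon\in\mathcal E_j$,
$$\epsilon\Gamma(\epsilon)\le192H\,\frac{\epsilon_-}\epsilon+3H\sqrt{\frac\epsilon{\epsilon_+}}.$$
The scales are dyadic, so $\sum_{\epsilon\in\mathcal E_j}h(\epsilon)^{1/4}\le C$. Since $\kappa=2^{-j}$ on $\mathcal E_j$, the full sum is at most $C\sum_{j\ge0}2^{-j/4}\le C$. ∎
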